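# A Short Proof of a Corrected Convergence Theorem for Riemannian Implicit Differentiation via a Frozen Lagrangian

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Riemannian implicit differentiation method of Fan et al. estimates an outer gradient from an inexact fixed point and a truncated Neumann series. Analyses of such methods usually treat the truncation error, the inner-level error, and the smoothness of the outer objective separately. We bound all three with one identity, obtained by freezing in a Lagrangian the multipliers that the algorithm has already computed. No linear system is perturbed and no product of Jacobians is expanded. The published convergence theorem is false as printed: four one-dimensional examples show that one hypothesis and three constants must change. We prove the repaired theorem with the original rate and numerical coefficients. We assume a contractive inner update, inner solutions of prescribed accuracy, and Lipschitz bounds on the data and their first derivatives. These include mixed bounds for the outer objective and a condition on the retraction that is automatic in two standard cases.**

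***Index Terms*—Convergence analysis, implicit differentiation, Lagrangian, Neumann series, Riemannian bilevel optimization.**

## I. Introduction

Riemannian bilevel optimization tunes a Euclidean parameter $\theta$ through the solution of a second problem, posed on a manifold $\mathcal M$:

$$\min_\theta\ F(\theta):=\mathcal F(X^*(\theta),\theta),\qquad X^*(\theta)=\arg\min_{X\in\mathcal M}\mathcal L(X,\theta).\tag{1}$$

Fan et al. [1] describe $X^*(\theta)$ as the fixed point of a retracted update. They approximate $\nabla F$ by a truncated Neumann series at a point within distance $\delta$ of $X^*(\theta)$. Their main result [1, Th. 3] bounds the mean squared gradient along the resulting descent iteration.

A short proof of this result faces two obstacles.

1) The usual route has several stages. One bounds the tail of the series, then the variation of the gradient formula in $X$, then its variation in $\theta$. The last two stages perturb a linear system whose coefficients are themselves products of Jacobians.
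2) The printed statement is false. Its step-size constant, for example, ignores the motion of $X^*(\theta)$.

We remove the first obstacle by comparing the computed direction at $\theta$ directly with the true gradient at an arbitrary point $\theta'$. The same multipliers are used at both points, so their variation never has to be estimated. We remove the second by repairing the statement, and we show that none of the four repairs can simply be omitted.

The article contributes the following.

1) One identity (Proposition 1) gives both approximation errors and the smoothness of $F$, under the contraction and Lipschitz assumptions of Section V-A.
2) Under these assumptions, we prove the repaired convergence theorem (Theorem 2), together with a sharper bound for every step-size up to $1/L$, where $L$ is a Lipschitz constant of $\nabla F$.
3) We give a counterexample for each repair (Section VI), and conditions under which the printed inequality holds verbatim (Corollary 1).

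## II. Related Work

### A. Riemannian Optimization

Retraction-based methods are treated in [2]. Han et al. [3] and Li and Ma [4] prove convergence of Riemannian hypergradient descent for geodesically strongly convex inner problems, using formulas built on the inverse inner Hessian. The method of [1] instead differentiates the update map, including the retraction. Its proofs are in a supplement that was not available to us, so our comparisons of proofs concern the works below.

### B. Bilevel Optimization

Ghadimi and Wang [5, Lemma 2.2] established the common pattern. They split the gradient error into successive differences, bound a difference of inverse matrices, and repeat the argument to obtain smoothness. The analysis in [1] is modeled on that of Ji et al. [6], which belongs to this line. Ehrhardt and Roberts [7, Lemmas 11–14] refine the error estimate through a Lipschitz bound for the inverse Hessian. Pan and Yang [8, Lemma A.1] subtract two adjoint systems and bound the variation of the exact multiplier. The closest setting to ours is that of Grazzi et al. [9], [10], who give error bounds and a full convergence analysis when the inner problem is a Euclidean contraction.

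Lagrangians and adjoint residuals are established tools for controlling gradient errors. Christianson [11] gives error estimates for the adjoints of attractive fixed points, and Zahr et al. [12] use state and adjoint residuals. Closest to our identity, Gu et al. [13, Th. 2] bound the norm of the hypergradient by the partial gradients of a Lagrangian. Our final descent step is also standard [14, Lemma 2]. What we add is the use of one frozen Lagrangian at two different outer parameters, with the multiplier taken after it has passed through the retraction.

## III. Background

### A. Riemannian Manifolds

As in [1], points and tangent vectors are arrays in $\mathbb R^n$, and Jacobians are those of the formulas that implement the maps. Norms are Euclidean or operator norms, and gradients act as row vectors.

Write $\Gamma(X,Y)$ for the retraction and $f(X,\theta)$ for the inner update vector. We use only the two facts from which [1, eq. (19)] is derived: the update vanishes at the inner solution, and a zero update does not move a point of $\mathcal M$. Thus

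$$f(X^*(\theta),\theta)=0,\qquad \Gamma(X^*(\theta),0)=X^*(\theta).\tag{2}$$

### B. Riemannian Implicit Differentiation

Given $\theta$ and an approximate solution $\hat X$, put $\hat Y=f(\hat X,\theta)$. Derivatives without arguments are evaluated at $(\hat X,\theta)$ for $\mathcal F$ and $f$, and at $(\hat X,\hat Y)$ for $\Gamma$. The Jacobian of the inner update is

$$J=\partial_X\Gamma+\partial_Y\Gamma\,\partial_Xf.\tag{3}$$

The direction $g$ of [1, eq. (36)] is computed as

$$p=\partial_X\mathcal F\sum_{k=0}^KJ^k,\qquad r=p\,\partial_Y\Gamma,\qquad g=\partial_\theta\mathcal F+r\,\partial_\theta f.\tag{4}$$

With step-size $e$, the outer iteration is

$$\theta^{\tau+1}=\theta^\tau-e\,g^\tau,\qquad \|\hat X^\tau-X^*(\theta^\tau)\|\le\delta,\tag{5}$$

where $g^\tau$ is (4) at $(\hat X^\tau,\theta^\tau)$.

### C. The Published Convergence Theorem

The statement involves the Lipschitz constants of Table I and a Lipschitz constant $\rho_2$ of $\partial_Y\Gamma$ in $Y$. Abbreviate

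$$s=\frac{\mathcal S}{1-\beta_2},\qquad \kappa=\frac{\alpha_2\beta_1}{1-\beta_2}.$$

The constants of [1] are then $\mathcal A=\mathcal S\kappa$, $\mathcal B=\beta_2$, and

$$\begin{aligned}\mathcal C={}&s(\beta_1\gamma_1+\lambda_1\alpha_2+\rho_2\alpha_1\alpha_2)+\kappa\mathcal I\\&+s\kappa(\rho_2\alpha_1+\lambda_1+\beta_1\gamma_4+\rho_2\alpha_1^2+\lambda_1\alpha_1),\\ L_\Phi={}&\beta_3+s(\beta_1\gamma_2+\rho_2\alpha_2^2)+s\kappa(\beta_1\gamma_3+\rho_2\alpha_1\alpha_2+\rho_2\alpha_2).\end{aligned}\tag{6}$$

For $1/(8L_\Phi)\le e\le1/(4L_\Phi)$, [1, Th. 3] asserts that

$$\frac1\Upsilon\sum_{\tau=1}^\Upsilon\|\nabla F(\theta^\tau)\|^2\le\frac{64}3L_\Phi\frac{F(\theta^1)-F(\theta^{\Upsilon+1})}\Upsilon+6\mathcal A\mathcal B^{2K+2}+6\mathcal C^2\delta^2.\tag{7}$$

Section VI shows that (7) fails for four separate reasons.

1) $L_\Phi$ omits the variation of the gradient through $X^*(\theta)$.
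2) The factor $\mathcal A$ should be $\mathcal A^2$.
3) $\mathcal C$ omits the dependence of $\partial_\theta\mathcal F$ on $X$.
4) $\beta_3$ is defined in [1] as a Lipschitz constant of $\mathcal F$ in $\theta$, whereas one for $\partial_\theta\mathcal F$ is needed.

## IV. Method

### A. Term-by-Term Comparison

The exact gradient is

$$\nabla F=\partial_\theta\mathcal F+\partial_X\mathcal F\,(\mathrm{Id}-J)^{-1}\,\partial_Y\Gamma\,\partial_\theta f,$$

evaluated at the exact solution. Comparing this formula at two points means varying four factors, one of which is the inverse of a matrix containing a further product.

*1) Observation:* By (2), any fixed multiples of $f$ and of $\Gamma(X,0)-X$ can be added to $\mathcal F$ without changing $F$. The multipliers need not be exact, so we may use those computed in (4).

### B. The Frozen Lagrangian

Fix $(\hat X,\theta)$, and hence $p$ and $r$. Define

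$$\mathcal H(X,\vartheta)=\mathcal F(X,\vartheta)+r\,f(X,\vartheta)+p\,\bigl(\Gamma(X,0)-X\bigr).$$

Let $\theta'$ be arbitrary and put $X'=X^*(\theta')$. A prime on a derivative means evaluation at $(X',\theta')$, or at $(X',0)$ for $\Gamma$. The symbol $\Delta$ denotes the primed value minus the unprimed value.

*Proposition 1:* Suppose that $\mathcal F$, $f$, and $\Gamma$ are $C^1$, that (2) holds, and that $X^*$ has Jacobian $D'$ at $\theta'$. Then

$$\begin{aligned}\nabla F(\theta')-g={}&\Delta\partial_\theta\mathcal F+r\,\Delta\partial_\theta f\\&+\bigl(\Delta\partial_X\mathcal F+r\,\Delta\partial_Xf+p\,\Delta\partial_X\Gamma+\partial_X\mathcal F\,J^{K+1}\bigr)D'.\end{aligned}\tag{8}$$

*Proof:* By (2), $F(\vartheta)=\mathcal H(X^*(\vartheta),\vartheta)$ for every $\vartheta$. The chain rule gives

$$\nabla F(\theta')=\partial_\theta\mathcal F'+r\,\partial_\theta f'+\bigl(\partial_X\mathcal F'+r\,\partial_Xf'+p\,(\partial_X\Gamma'-\mathrm{Id})\bigr)D'.\tag{9}$$

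The finite geometric sum in (4) satisfies $\partial_X\mathcal F+p(J-\mathrm{Id})=\partial_X\mathcal F\,J^{K+1}$. By (3), this reads

$$\partial_X\mathcal F+r\,\partial_Xf+p\,(\partial_X\Gamma-\mathrm{Id})=\partial_X\mathcal F\,J^{K+1}.$$

Substitute this into the bracket in (9), and subtract $g=\partial_\theta\mathcal F+r\,\partial_\theta f$. ∎

## V. Theoretical Analysis

### A. Assumptions

Let $\mathcal U\subseteq\mathbb R^n$ be an open set containing the exact and computed inner solutions. Let $\mathcal V\subseteq\mathbb R^n$ be an open convex set containing $0$ and the values of $f$. We assume that $\mathcal F$ and $f$ are $C^1$ on $\mathcal U\times\mathbb R^m$, that $\Gamma$ is $C^1$ on $\mathcal U\times\mathcal V$, and that (2) holds for every $\theta$. We also assume the Lipschitz bounds of Table I, each uniformly in the other variable.

TABLE I
LIPSCHITZ CONSTANTS. ENTRIES MARKED † ARE NOT STATED IN THIS FORM IN [1]

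| Map | In $X$ | In $\theta$ | In $Y$ |
|---|---|---|---|
| $\mathcal F$ | $\mathcal S$ | | |
| $\partial_X\mathcal F$ | $\mathcal I$ | $\mu$ † | |
| $\partial_\theta\mathcal F$ | $\mu$ † | $\beta_3$ † | |
| $f$ | $\alpha_1$ | $\alpha_2$ | |
| $\partial_Xf$ | $\gamma_4$ | $\gamma_3$ | |
| $\partial_\theta f$ | $\gamma_1$ | $\gamma_2$ | |
| $\Gamma$ | | | $\beta_1$ |
| $\partial_Y\Gamma$ | $\lambda_1$ | | |
| $\partial_X\Gamma(X,0)$ | $\nu$ † | | |
| $\Gamma(X,f(X,\theta))$ | $\beta_2<1$ | | |

*Discussion:* The entries $\mu$ and $\beta_3$ are repairs 3) and 4). Corresponding conditions appear in [5] and [10]. Both constants are zero when $\mathcal F$ has no explicit dependence on $\theta$, as in [1, eq. (57)].

The constant $\nu$ describes how the retraction formula extends off the manifold. If $\Gamma(X,0)=X$ throughout $\mathcal U$, which is the literal reading of [1], then $\nu=0$. If $\Gamma(X,Y)=R(X+Y)$ for some map $R$, as for the QR and polar retractions, then $\partial_X\Gamma=\partial_Y\Gamma$ and we may take $\nu=\lambda_1$. In these two cases nothing extra is assumed about $\Gamma$. For other extensions it is an additional condition.

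We do not use the strong convexity of $\mathcal L$, beyond the existence of $X^*$. Nor do we use the constants $\rho_1$ and $\rho_2$ of [1].

### B. Approximation Error Analysis

*Theorem 1:* Under the assumptions of Section V-A, $F$ is $C^1$. If $g$ is computed at $(\hat X,\theta)$ with $\|\hat X-X^*(\theta)\|\le\delta$, then for every $\theta'$

$$\|\nabla F(\theta')-g\|\le\mathcal A\mathcal B^{K+1}+C_*\delta+L_*\|\theta'-\theta\|,\tag{10}$$

where $C_*=c_X+s\kappa\lambda_1\alpha_1$, $L_*=c_\theta+\kappa c_X$, and

$$\begin{aligned}c_X&=\mu+s\beta_1\gamma_1+\kappa(\mathcal I+s\beta_1\gamma_4+s\nu),\\ c_\theta&=\beta_3+s\beta_1\gamma_2+\kappa(\mu+s\beta_1\gamma_3).\end{aligned}\tag{11}$$

In particular, $\nabla F$ is $L_*$-Lipschitz.

This one estimate replaces Theorems 1 and 2 and Lemma 1 of [1] in the convergence proof.

### C. Convergence Analysis

*Theorem 2:* Under the assumptions of Section V-A, let $L>0$ be any Lipschitz constant of $\nabla F$, for instance any positive $L\ge L_*$. For $0<e\le1/L$ and $\Upsilon\ge1$, the iteration (5) satisfies

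$$\frac1\Upsilon\sum_{\tau=1}^\Upsilon\|\nabla F(\theta^\tau)\|^2\le\frac2e\,\frac{F(\theta^1)-F(\theta^{\Upsilon+1})}\Upsilon+\bigl(\mathcal A\mathcal B^{K+1}+C_*\delta\bigr)^2.\tag{12}$$

For $1/(8L)\le e\le1/(4L)$, it follows that

$$\frac1\Upsilon\sum_{\tau=1}^\Upsilon\|\nabla F(\theta^\tau)\|^2\le\frac{64}3L\,\frac{F(\theta^1)-F(\theta^{\Upsilon+1})}\Upsilon+6\mathcal A^2\mathcal B^{2K+2}+6C_*^2\delta^2.\tag{13}$$

*Corollary 1:* Suppose also that $\nu\le\lambda_1$, as in both cases of Section V-A. Then

$$C_*\le\mathcal C+\mu,\qquad L_*\le L_\Phi+\kappa(\mathcal C+2\mu).$$

Hence (7), with its step-size window, holds after the substitutions

$$L_\Phi\to L_\Phi+\kappa(\mathcal C+2\mu),\qquad \mathcal A\to\mathcal A^2,\qquad \mathcal C\to\mathcal C+\mu,$$

provided the new step-size constant is positive. It holds verbatim if $\mu=0$, $\mathcal A\le1$, and $L_\Phi>0$ is a Lipschitz constant of $\nabla F$.

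All three statements are proved in the Appendix.

### D. Discussions

*1) What Is Simpler:* Apart from the last term, each term of (8) contains one difference of one given derivative, with fixed bounded coefficients. The proof therefore needs no difference of inverses, no Lipschitz bound for the multiplier or for the Jacobian of $X^*$, and no product expansion. Smoothness follows from the same estimate with $\delta=0$ and $K\to\infty$. Because $r$ already contains $\partial_Y\Gamma$, that derivative does not appear as a difference in (8), which is why $\rho_2$ disappears.

*2) Intrinsic Form:* The argument also works without an embedding. On a complete connected manifold, use geodesic distance and identify tangent spaces by parallel transport along minimizing geodesics, both in (4) and in Table I. Read $\partial_Xf$ as the covariant derivative, and $\partial_X\Gamma$ as the derivative with $Y$ kept parallel. Replace the entries $\lambda_1$ and $\nu$ by the assumption $\|\partial_X\Gamma(X,Y)-\mathrm{Id}\|\le\lambda_1\|Y\|$.

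Differentiating (2) gives $\partial_\theta f'+\partial_Xf'D'=0$, and $\partial_X\Gamma'=\mathrm{Id}$. Hence (9) holds for any covectors $p$ and $r$. Inequality (15) below follows directly from the new assumption, and the other steps are unchanged. Theorems 1 and 2 thus hold in this setting with $\nu=0$.

## VI. Counterexamples

### A. Settings

Take $\mathcal M=\mathbb R$, $\theta\in\mathbb R$, and $a\in\{0,1\}$, with

$$\Gamma(X,Y)=X+Y,\qquad \mathcal L=\tfrac12(X-a\theta)^2,\qquad f=-\tfrac12\partial_X\mathcal L.$$

Then $X^*=a\theta$, $\beta_1=\rho_1=1$, $\alpha_1=\beta_2=1/2$, and $\alpha_2=a/2$. The constants $\gamma_i$, $\lambda_1$, $\rho_2$, and $\nu$ are zero. Therefore

$$\mathcal A=a\mathcal S,\qquad \mathcal C=a\mathcal I,\qquad L_\Phi=\beta_3.$$

Choose $K=1$ and $\theta^1=0$, so that $g=\partial_\theta\mathcal F+\frac34a\,\partial_X\mathcal F$.

Every example satisfies all the assumptions of [1]. In each, $F(\theta^\tau)$ is constant in $\tau$ and $\mathcal C\delta=0$, so the right side of (7) equals $\frac38\mathcal A$. In Examples 1–3, the stated $\beta_3$ is a Lipschitz constant in $\theta$ of both $\mathcal F$ and $\partial_\theta\mathcal F$.

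### B. The Four Repairs

*Example 1 (Step-Size Constant):* Let $a=1$, $\delta=0$, and $\mathcal F=\sin X+b\cos\theta$ with $b=3/(32\pi)$. Then $\mathcal A=1$, $\mu=0$, and $L_\Phi=\beta_3=b$. Choose $e=1/(4b)=8\pi/3$. On $2\pi\mathbb Z$ we have $g=3/4$ and $\nabla F=1$, so each step moves by $-2\pi$. Inequality (7) becomes $1\le3/8$. The example also refutes [1, Lemma 1], since $\cos\theta-b\sin\theta$ is not $b$-Lipschitz.

*Example 2 (Power of $\mathcal A$):* Let $a=1$, $\delta=0$, and $\mathcal F=8X-6\theta$, so that $\mathcal A=8$ and $\beta_3=6$. Then $g=0$ and $\nabla F=2$. For every step-size, (7) becomes $4\le3$. By contrast, (12) holds with equality, so its truncation term cannot be improved in general.

*Example 3 (Mixed Derivative):* Let $a=0$, $0<\delta<\pi$, and $\mathcal F=(\sin X-\sin\delta)\sin\theta$, with $\beta_3=2$. Take $\hat X^\tau=\delta$. Then $g=0$ and $\nabla F(0)=-\sin\delta$. For every step-size, (7) becomes $\sin^2\delta\le0$.

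*Example 4 (Meaning of $\beta_3$):* Let $a=0$, $\delta=0$, and fix any $e>0$. Put $\mathcal F=\omega^{-1}\sin(\omega\theta)$ with $\omega=2\pi/e$. This function is $1$-Lipschitz in $\theta$, so every constant assumed in [1] is independent of $e$. At each iterate $g=\nabla F=1$, and (7) becomes $1\le0$. No step-size chosen from those constants alone can therefore work.

Each example still violates (7) when the other three repairs are made.

## VII. Conclusion

Freezing the computed multipliers reduces the convergence analysis of Riemannian implicit differentiation to one identity, one norm estimate, and the standard descent inequality. Under the assumptions of Section V-A, this proves the main theorem of [1] in repaired form. The printed form cannot be proved, as the four examples show.

Like [1], the result takes the contraction property and the inner accuracy $\delta$ as hypotheses. We have not verified them for the learning tasks in that paper, and inner problems with several solutions lie outside the analysis.

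## Appendix

### A. Proof of Theorem 1

Table I gives $\|J\|\le\beta_2$, $\|\partial_X\mathcal F\|\le\mathcal S$, and $\|\partial_Y\Gamma\|\le\beta_1$. Hence $\|p\|\le s$ and $\|r\|\le s\beta_1$.

By (2), $X^*(\theta)$ is a fixed point of the contraction $X\mapsto\Gamma(X,f(X,\theta))$, and so it is the only one in $\mathcal U$. Since $\mathrm{Id}-J$ is invertible, the implicit function theorem shows that $X^*$, and hence $F$, is $C^1$. At exact solutions, the Jacobian $D$ of $X^*$ satisfies $D=JD+\partial_Y\Gamma\,\partial_\theta f$. Thus $\|D\|\le\beta_2\|D\|+\beta_1\alpha_2$, that is, $\|D\|\le\kappa$. With $t=\|\theta'-\theta\|$, we obtain

$$d:=\|X'-\hat X\|\le\delta+\kappa t.\tag{14}$$

Four of the five differences in (8) are bounded directly by Table I. For the fifth, fix $Y$ and note that

$$\Gamma(X,Y)-\Gamma(X,0)=\int_0^1\partial_Y\Gamma(X,uY)\,Y\,du$$

is $\lambda_1\|Y\|$-Lipschitz in $X$. Its Jacobian in $X$ therefore has norm at most $\lambda_1\|Y\|$. Since $f(X^*(\theta),\theta)=0$, we have $\|\hat Y\|\le\alpha_1\delta$. Passing from $(X',0)$ to $(\hat X,\hat Y)$ through $(\hat X,0)$ gives

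$$\|\Delta\partial_X\Gamma\|\le\nu d+\lambda_1\alpha_1\delta.\tag{15}$$

Now take norms in (8), term by term:

$$\begin{aligned}\|\nabla F(\theta')-g\|\le{}&(\mu d+\beta_3t)+s\beta_1(\gamma_1d+\gamma_2t)\\&+\kappa\bigl[(\mathcal Id+\mu t)+s\beta_1(\gamma_4d+\gamma_3t)+s(\nu d+\lambda_1\alpha_1\delta)+\mathcal S\beta_2^{K+1}\bigr]\\={}&c_Xd+c_\theta t+s\kappa\lambda_1\alpha_1\delta+\mathcal A\mathcal B^{K+1}.\end{aligned}$$

Inserting (14) proves (10).

Finally, take $\hat X=X^*(\theta)$ and $\delta=0$, and apply (10) at both $\theta'$ and $\theta$. The triangle inequality gives

$$\|\nabla F(\theta')-\nabla F(\theta)\|\le2\mathcal A\mathcal B^{K+1}+L_*t.$$

This holds for every $K$, and letting $K\to\infty$ proves the last claim. ∎

### B. Proof of Theorem 2

Put $G^\tau=\nabla F(\theta^\tau)$ and $\varepsilon=\mathcal A\mathcal B^{K+1}+C_*\delta$. Taking $\theta'=\theta=\theta^\tau$ in (10) gives $\|G^\tau-g^\tau\|\le\varepsilon$. Integrate the $L$-Lipschitz gradient along one step and use $Le\le1$:

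$$\begin{aligned}F(\theta^{\tau+1})-F(\theta^\tau)&\le-e\langle G^\tau,g^\tau\rangle+\frac{Le^2}2\|g^\tau\|^2\\&\le\frac e2\bigl(\|G^\tau-g^\tau\|^2-\|G^\tau\|^2\bigr)\le\frac e2\bigl(\varepsilon^2-\|G^\tau\|^2\bigr).\end{aligned}$$

Summing over $\tau$ proves (12).

For (13), multiply (12) by $c=32Le/3\in[4/3,8/3]$. The left side does not decrease, and the coefficient $2/e$ becomes exactly $64L/3$. The sign of $F(\theta^1)-F(\theta^{\Upsilon+1})$ is therefore irrelevant. The last term satisfies

$$c\,\varepsilon^2\le\tfrac{16}3\bigl(\mathcal A^2\mathcal B^{2K+2}+C_*^2\delta^2\bigr),$$

and $16/3<6$. ∎

### C. Proof of Corollary 1

When $\nu\le\lambda_1$, comparison of (11) with (6) gives $c_X\le C_*\le\mathcal C+\mu$ and $c_\theta\le L_\Phi+\kappa\mu$. Hence $L_*\le L_\Phi+\kappa(\mathcal C+2\mu)$, and the substituted form of (7) follows from (13). For the verbatim form, apply (13) with $L=L_\Phi$, and use $C_*\le\mathcal C$ and $\mathcal A^2\le\mathcal A$. ∎
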